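# The Limits of Calibration and Moment Matching in Label Shift Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Label shift is usually estimated from a black-box classifier, either by moment matching (BBSE), which tolerates miscalibration, or by maximum likelihood after post-hoc calibration (MLLS), which is more efficient. We prove that no compact calibration scheme has both advantages, and we determine the exact gap between the two approaches. Let $k$ be the number of classes and $R$ the ratio of the largest to the smallest importance weight. We show that (i) canonical calibration is necessary for MLLS: without it, MLLS is inconsistent for almost every shift; (ii) as $k\to\infty$, the best fixed set of $k^d$ moments inflates the mean squared error by exactly $\coth^2\big(d\log\frac{\sqrt R+1}{\sqrt R-1}\big)$ in the worst case, and $o(k^{d+1})$ moments do no better; and (iii) every method that reduces the source data to $k^d$ bits before seeing the target loses a factor $\Omega(R/3^d)$ in the worst case. The last bound holds with unlimited labeled data and a nearly Bayes-optimal classifier, and BBSE matches it on the hard instances. The loss disappears when the source data are reweighted after the target is observed.

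## 1 Introduction

Classifiers are often deployed on populations whose class frequencies differ from those seen in training. Under *label shift*, $p(x|y)$ is the same in the source and target domains. The first task is then to estimate the weights $w_y=p_t(y)/p_s(y)$ from labeled source data and unlabeled target data.

Two estimators are standard. Black Box Shift Estimation (BBSE) [14] inverts a confusion matrix, and is consistent whenever that matrix is invertible. Maximum Likelihood Label Shift (MLLS) [17] treats the classifier's outputs as true probabilities. After post-hoc calibration it is much more accurate in experiments [1].

Garg, Wu, Balakrishnan and Lipton [9] asked whether calibration is necessary or sufficient for MLLS, and what makes MLLS more efficient than BBSE. They proved sufficiency, gave examples suggesting necessity, and attributed the efficiency gap to the coarseness of confusion matrices. They left open how a calibration scheme for label shift should be designed. This paper addresses all three points.

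First, we prove necessity in general (Theorem 1). MLLS is inconsistent for almost every shift unless the predictor is canonically calibrated.

Second, we compute the worst-case efficiency of moment matching, optimized over all fixed choices of moments (Theorem 2). Soft BBSE loses a factor $(R+1)^2/(4R)$, and for large $k$ no set of $o(k^2)$ moments loses less. With $k^d$ moments the loss is of order $1+R/d^2$, and we give its exact value and an estimator attaining it.

Third, and most importantly, we give a lower bound for every method that processes the source data first and the target data afterwards (Theorem 3). Such a method may learn any calibration map, features or binning, and then apply any estimator. If it stores only polynomially many bits, there are instances on which it does no better than BBSE, up to an absolute constant. On the same instances, an estimator that returns to the labeled data does better by a factor of order $R$.

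In summary, we contribute (i) a characterization of the consistency of MLLS; (ii) the exact efficiency law of moment matching; and (iii) an impossibility theorem: robustness to miscalibration, efficiency under severe shift, and a compact summary of the source cannot be had together. Any two of them can.

## 2 Problem Setup

Let $f:\mathcal X\to\Delta^{k-1}$ be the black-box predictor and put $z=f(x)$. Write $P$ for the source law of $(z,y)$ and $\mathbb E_s$ for its expectation. The label marginal $\pi$ is known and positive. Let $\eta(z)=P(y=\cdot\mid z)$. The weights lie in $\mathcal W=\{w\ge0:\pi^Tw=1\}$, and the target law $Q_w$ of $z$ satisfies
$$\mathbb E_{Q_w}[h]=\mathbb E_s[(w^T\eta)\,h].$$
We observe $m$ independent draws from $Q_w$. Shifts of *severity* at most $R$ form the set
$$\mathcal W_R=\{w\in\mathcal W:\max_yw_y\le R\min_yw_y\}.$$

**Definition 1.** The predictor is *(canonically) calibrated* if $\eta(z)=z$ almost surely. The source is *identifiable* if $\mathbb E_s[\eta\eta^T]$ is invertible.

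MLLS maximizes $\sum_{i\le m}\log(v^Tz_i)$ over $v\in\mathcal W$. Soft BBSE returns $\mathbb E_s[z\eta^T]^{-1}\frac1m\sum_iz_i$.

Call $h:\Delta^{k-1}\to\mathbb R^k$ *unbiased* if $\mathbb E_{Q_v}h=v$ for all $v\in\mathcal W$, or equivalently $\mathbb E_s[h\eta^T]=I$.

**Definition 2.** For a linear space $V$ of bounded functions on $\Delta^{k-1}$ containing the constants, let
$$A_V(P,w)=\inf\{\operatorname{tr}\operatorname{Cov}_{Q_w}(h):h\in V^k\text{ unbiased}\}.$$
We write $A_*(P,w)$ when $V$ consists of all bounded functions.

The quantity $A_V/m$ is the least asymptotic mean squared error (MSE) obtainable from the target averages of a basis $\phi$ of $V$. To see this, let $F$ be differentiable with $F(\mathbb E_{Q_v}\phi)=v$ on $\mathcal W$. It may depend on $P$. By the delta method, $F(\frac1m\sum_i\phi(z_i))$ is asymptotically equivalent to the average of $w+F'(\mathbb E_{Q_w}\phi)(\phi-\mathbb E_{Q_w}\phi)$, an unbiased element of $V^k$. This covers hard and soft BBSE, feature matching, and MLLS on a fixed binning.

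For identifiable $P$ and $w>0$, put $\mathcal I=\mathbb E_s[\eta\eta^T/(w^T\eta)]$. The function $h_*=\mathcal I^{-1}\eta/(w^T\eta)$ is unbiased, and $\mathbb E_{Q_w}[hh_*^T]=\mathcal I^{-1}$ for every unbiased $h$. Hence $A_*=\operatorname{tr}(\mathcal I^{-1}-ww^T)$. This is the Cramér–Rao bound, which MLLS attains asymptotically when the predictor is exactly calibrated.

## 3 Prior Work

BBSE [14] and its regularized variant [2] have finite-sample guarantees, as do extensions to general features [8, 22]. Tasche [19, 20] studied the consistency and variance of maximum likelihood with the true posterior. Garg et al. [9] showed that calibration and identifiability suffice for consistency. Their evidence for necessity consists of a family of threshold classifiers and a marginally calibrated counterexample.

Semiparametric methods [6, 12, 21] choose their estimating equations using both samples. Their efficiency and robustness are known. The case $d=\infty$ of Proposition 1 is a variant of ELSA [21], and we do not claim it as new. Theorem 3 shows that these methods' use of source data at test time cannot be replaced by a compact summary.

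The optimal use of given moments is classical [10]. Balanov et al. [3] compare moments with likelihood in low-signal Gaussian models. Our upper bound for $d=1$ is the Kantorovich bound familiar from least squares [5]. To our knowledge, lower bounds over all choices of moments, or over all calibration schemes, have not been given for label shift.

Our lower bounds borrow two sets of tools. Theorem 2 uses Sherstov's pattern matrices [18] and is related to the approximate rank of disjunctions [11, 16]. Theorem 3 bounds Fisher information by message length, as in communication-constrained estimation [4], on an instance reminiscent of itemset sketching [13].

## 4 Consistency and Efficiency of the Two Approaches

Proofs for this section are in Appendix B.

### 4.1 Maximum Likelihood

**Theorem 1 (Calibration is necessary).** *Suppose MLLS converges in probability to $w$ for every $w$ in a subset of $\mathcal W$ of positive $(k-1)$-dimensional measure. Then $f$ is calibrated.*

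Together with Theorem 2 of [9], this gives a dichotomy for identifiable sources: MLLS is consistent for every shift if $f$ is calibrated, and for almost no shift otherwise. The theorem applies equally to a recalibrated predictor. Thus no weaker notion of calibration is sufficient.

### 4.2 Moment Matching

We compare the two approaches where MLLS is at its best, on calibrated predictors. The loss of the best $D$ moments is
$$L(k,D,R)=\inf_{\dim V\le D}\ \sup_{P,\ w\in\mathcal W_R}\frac{A_V(P,w)}{A_*(P,w)},$$
where $P$ ranges over calibrated, identifiable sources. For $R>1$, with $T_d$ the Chebyshev polynomial, define
$$L_d(R)=\Big(1-T_d\big(\tfrac{R+1}{R-1}\big)^{-2}\Big)^{-1}=\coth^2\Big(d\log\tfrac{\sqrt R+1}{\sqrt R-1}\Big).$$

**Theorem 2 (Exact efficiency of moment matching).**

*(a) Let $V$ be the polynomials in $z$ of degree at most $d$, so that $\dim V\le k^d$. Then $A_V\le L_d(R)A_*$ for every calibrated, identifiable $P$ and every $w\in\mathcal W_R$.*

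*(b) Fix $d\ge1$ and $R>1$. If $k^d\le D_k=o(k^{d+1})$, then*
$$\lim_{k\to\infty}L(k,D_k,R)=L_d(R).$$

*(c) For all $2\le R\le\sqrt k$ and $D\ge k$, up to absolute constant factors,*
$$L(k,D,R)\asymp1+R\Big(\frac{\log k}{\log D}\Big)^2.$$

The case $d=1$ is soft BBSE, with $L_1(R)=(R+1)^2/(4R)$. It becomes fully efficient as the shift vanishes. So the advantage of MLLS over soft BBSE comes entirely from the factor $1/(w^Tz)$ in $h_*$, which depends on the target. This agrees with the observation in [9] that the advantage grows with the shift.

At $R=100$, the losses for $d=1,2,3$ are $25.5$, $6.9$ and $3.4$. By (c), keeping the loss bounded as $R$ grows takes $k^{\Theta(\sqrt R)}$ moments.

The bound in (a) can be attained without knowing $P$ or $w$. Algorithm 1 in Appendix A does so with two $k\times k$ linear solves. Set $L_\infty=1$.

**Proposition 1.** *Let $w\in\mathcal W_R$, and let $\mathbb E_s[z\eta^T]$ be invertible. Run Algorithm 1 with degree $d\le\infty$ on $n$ source and $m$ target examples, where $m\to\infty$ and $m/n\to\beta<\infty$. Then $\sqrt m(\widehat w-w)$ converges to a centered normal law, whether or not $f$ is calibrated. If $f$ is calibrated, the limiting covariance has trace at most $(1+\beta\|w\|_\infty)L_d(R)A_*(P,w)$.*

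## 5 Theoretical Limits of Post-hoc Calibration

Theorem 2 concerns features fixed in advance. A calibration map is learned from the source, and MLLS uses it nonlinearly. The following definition allows both.

**Definition 3.** A *$B$-bit scheme* consists of an encoder and a decoder. The encoder knows $P$ exactly and outputs a string in $\{0,1\}^B$. The decoder maps this string and the target sample to an estimate $\widehat w$. Both are arbitrary measurable maps. They may share randomness and may be tailored to $m$ and to the family of instances.

MLLS with bias-corrected temperature scaling [1] is such a scheme once its $k+1$ parameters are stored to finite precision. So is MLLS with matrix scaling, a neural calibrator or a learned binning, and so is moment matching with learned features.

**Theorem 3 (No compact scheme is efficient).** *There are absolute constants $c,C,k_0>0$ with the following property. Let*
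$$k\ge k_0,\qquad R\ge3,\qquad1\le s\le k/20,\qquad N=\binom{k-2}{s},\qquad m\ge(kNR)^8.$$
*There is a family of instances $(P,w)$ with a common predictor, uniform source labels, $w\in\mathcal W_R$ and $\|\eta(z)-z\|_\infty\le m^{-1/4}$, such that:*

*(i) every scheme with $B\le N/R$ bits has $\mathbb E\|\widehat w-w\|^2\ge cRk^2/m$ on some instance;*

*(ii) soft BBSE has MSE at most $C(R+s)k^2/m$ on every instance;*

*(iii) on every instance $A_*\le C3^sk^2$, and a single estimator with access to $m$ labeled source examples has MSE at most $C3^sk^2/m$.*

Two choices of parameters show the strength of the bound.

- Fix $d$ and $R$, take $s=d+1$, and let $k$ be large. Every $k^d$-bit scheme loses a factor $\Omega(R/3^d)$, at a sample size polynomial in $k$. A loss bounded independently of $R$ therefore requires $k^{\Omega(\log R)}$ bits.
- Take $s=\lfloor k/20\rfloor$ and $R=6^s$, so that $N\ge18^s$. Every $3^s$-bit scheme loses a factor $\Omega(2^s)$. For unrestricted shifts and large samples, both the storage and the loss are exponential in $k$.

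The proof rests on one observation. A severe shift makes some inputs rare in the target, and two similar classes are best told apart on those inputs, where the other classes add little noise. To exploit this, an estimator must know the predictor's average miscalibration on the rare inputs. The encoder does not know which inputs will be rare, and the possible averages span $N$ independent directions. The details are in Appendix C.

## 6 Conclusion

MLLS needs canonical calibration, moment matching pays an exactly computable price for dispensing with it, and no compact calibration scheme avoids a price of the same order in $R$. The practical advice is to keep the labeled validation set and reweight it after the target has been observed.

Our lower bounds are worst-case statements with plentiful source data, and particular datasets may be much easier. One quantitative question remains open. Fixed moments reduce the loss by a factor of order $d^2$, while Theorem 3 only rules out a reduction beyond order $3^d$ for learned summaries. This gap appears related to the complexity of agnostically learning disjunctions [7].

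## A Algorithm

Define
$$r_d(t)=\frac1t\left(1-\frac{T_d\big(\frac{R+1-2t}{R-1}\big)}{T_d\big(\frac{R+1}{R-1}\big)}\right),\qquad r_\infty(t)=\frac1t.$$
For finite $d$, $r_d$ is a polynomial of degree $d-1$. Let $\widehat{\mathbb E}_s$ and $\widehat{\mathbb E}_t$ denote source and target sample averages, and let $e_y$ be the standard basis vectors.

**Algorithm 1.**

1. Compute the soft BBSE pilot $\widetilde w=\widehat{\mathbb E}_s[ze_y^T]^{-1}\widehat{\mathbb E}_t[z]$.
2. Put $\lambda=\widetilde w/\min_y\widetilde w_y$, $g_\lambda(z)=r_d(\lambda^Tz)\,z$ and $\widehat C=\widehat{\mathbb E}_s[g_\lambda e_y^T]$.
3. Compute $v=\widehat C^{-1}\widehat{\mathbb E}_t[g_\lambda]$ and return $v/(\pi^Tv)$.

If $\widetilde w$ is not positive, or the least singular value of $\widehat C$ is below $m^{-1/4}$, return $\widetilde w$ instead. For finite $d$, the algorithm uses only moments of degree at most $d$.

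## B Proofs from Section 4

### B.1 Proof of Theorem 1

Define
$$F(w)=\mathbb E_s\Big[\frac{w^T\eta}{w^Tz}\,z\Big]-\pi.$$
Let $w>0$ be a shift at which MLLS is consistent. With probability tending to one, $\widehat w>0$, and stationarity says that $\frac1m\sum_iz_i/(\widehat w^Tz_i)$ is a multiple of $\pi$. Taking the inner product with $\widehat w$ shows that the multiple is $1$. The summands are Lipschitz in $\widehat w$ near $w$, uniformly in $z$, so the law of large numbers gives $F(w)=0$.

The function $F$ is real analytic on the open positive orthant and homogeneous of degree zero. It vanishes on a cone of positive measure, so it vanishes identically.

Put $\Delta=\eta-z$. From $F(\mathbf 1)=0$ we get $\mathbb E_sz=\pi$, so $\mathbb E_s\Delta=0$. For $\|u\|_\infty<1$,
$$0=F(\mathbf 1+u)=\mathbb E_s\Big[\frac{u^T\Delta}{1+u^Tz}\,z\Big]=\sum_{j\ge0}(-1)^j\,\mathbb E_s[(u^T\Delta)(u^Tz)^jz].$$
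Each homogeneous term must vanish:
$$\mathbb E_s[(u^T\Delta)(u^Tz)^jz]=0\qquad\text{for all }u\in\mathbb R^k,\ j\ge0.\tag{1}$$
The inner product of (1) with $u$ gives $\mathbb E_s[(u^T\Delta)(u^Tz)^{j+1}]=0$. Differentiating this identity in $u$ and using (1) again gives $\mathbb E_s[\Delta\,(u^Tz)^{j+1}]=0$.

Powers of linear forms span the polynomials, so each coordinate of $\Delta$ is orthogonal to every polynomial in $z$. Polynomials are dense in $L^2$ of any probability measure on the simplex. Hence $\Delta=0$ almost surely. ∎

### B.2 Proof of Theorem 2(a) and Proposition 1

Let $t=w^Tz$ and $t'=t/\min_yw_y\in[1,R]$. Put $p=t'r_d(t')$ and $e=1/L_d(R)$. Since $|T_d|\le1$ on $[-1,1]$, we have $(p-1)^2\le1-e$. Thus $p>0$ and $p^2\le2p-e$.

Let $g=pz/t$ and $J=\mathbb E_s[gz^T]$. The matrix $J$ is symmetric and positive definite. Calibration gives
$$\mathbb E_{Q_w}[gg^T]=\mathbb E_s[p^2zz^T/t]\preceq2J-e\mathcal I.$$
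Consequently
$$J^{-1}\mathbb E_{Q_w}[gg^T]J^{-1}\preceq2J^{-1}-eJ^{-1}\mathcal IJ^{-1}\preceq\mathcal I^{-1}/e.$$
The last step is the expansion of $(\mathcal I^{-1}-eJ^{-1})\mathcal I(\mathcal I^{-1}-eJ^{-1})\succeq0$.

Set $\Pi=I-w\pi^T$ and $h=w+\Pi J^{-1}g$. Then $\mathbb E_s[hz^T]=w\pi^T+\Pi=I$, so $h$ is unbiased. For finite $d$ it has degree at most $d$. Since $\mathcal Iw=\pi$,
$$\operatorname{Cov}_{Q_w}(h)\preceq\Pi\mathcal I^{-1}\Pi^T/e=L_d(R)(\mathcal I^{-1}-ww^T).\tag{2}$$
This proves (a).

For Proposition 1, the pilot is asymptotically normal by the delta method. Hence $\lambda-\lambda_0=O_p(m^{-1/2})$, where $\lambda_0=w/\min_yw_y$. It follows that $\widehat C=C_0+O_p(m^{-1/2})$, where $C_0=\mathbb E_s[g_{\lambda_0}\eta^T]$. If $C_0$ is singular, the pilot is returned with probability tending to one.

Otherwise $v-w=\widehat C^{-1}X(\lambda)$, where $X(\lambda)=\widehat{\mathbb E}_t[g_\lambda]-\widehat{\mathbb E}_s[w_yg_\lambda]$. For each fixed $\lambda$, $X(\lambda)$ has mean zero. By the uniform law of large numbers, its derivative tends to zero uniformly near $\lambda_0$. So $X(\lambda)=X(\lambda_0)+o_p(m^{-1/2})$.

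The final normalization has derivative $\Pi$. With $\psi=\Pi C_0^{-1}g_{\lambda_0}$, the limit law is therefore normal with covariance
$$\mathbb E_{Q_w}[\psi\psi^T]+\beta\,\mathbb E_s[w_y^2\psi\psi^T]\preceq(1+\beta\|w\|_\infty)\,\mathbb E_{Q_w}[\psi\psi^T].$$
Under calibration, $C_0$ is a positive multiple of $J$ and $\psi=h-w$, so (2) finishes the proof. ∎

### B.3 The lower bound for moment matching

**Lemma 1.** *Let $s,K,d$ be positive integers with $k\ge(2s+1)K+1$, and let $\zeta\in(0,1)$. Let $\tau_0,\dots,\tau_d$ be distinct points of the grid $\{1+(1-\zeta)(R-1)i/s:0\le i\le s\}$. Put*
$$\Lambda=\sum_{j=0}^d\prod_{i\ne j}\frac{\tau_i}{|\tau_i-\tau_j|},\qquad\delta=\frac1\Lambda-2R\sqrt{\frac D{K^{d+1}}}.$$
*If $\delta>0$, then $L(k,D,R)\ge1/(1-\delta^2)$.*

*Proof.* Fix $V$ with $\dim V\le D$. Step 1 finds a shift for which $V$ approximates $1/(w^Tz)$ poorly. Step 2 turns this into a source distribution, and Step 3 compares the risks.

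**Step 1.** Use a class $0$, "probe" classes $a\in[K]$, and classes $(i,j,b)\in[s]\times[K]\times\{\pm1\}$. There may be further unused classes. For $S=((j_i,b_i))_{i\le s}$, define
$$z(a,S)=\zeta e_a+\frac{1-\zeta}s\sum_{i=1}^se_{(i,j_i,b_i)}.$$
Let $Z_a$ be the set of these points with probe $a$, and let $Z=\bigcup_aZ_a$. Let $V_a$ consist of the restrictions to $Z$ of those functions in $V$ that vanish on $Z\setminus Z_a$. These spaces have disjoint supports, so $\dim V_a\le D/K$ for some $a$. Fix this $a$.

For $\omega\in\{\pm1\}^{s\times K}$, let $v^\omega$ give weight $R$ to class $(i,j,b)$ when $b\,\omega_{ij}=-1$, and weight $1$ to every other class. With $x_i=b_i\omega_{ij_i}$,
$$(v^\omega)^Tz(a,S)=\tau(x):=1+(1-\zeta)(R-1)\frac{\#\{i:x_i=-1\}}s.$$
Define $\delta_\omega=\min_{h\in V_a}\max_{Z_a}|1-\tau h|$, which is at most $1$. We claim that $\max_\omega\delta_\omega\ge\delta$.

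Let $H(\omega,S)$ be the value at $z(a,S)$ of a minimizer for $\omega$. Then $|H|\le2$ and $\operatorname{rank}H\le D/K$. Draw $\omega$ and $S$ independently and uniformly, so that $x$ is uniform on $\{\pm1\}^s$.

Let $\ell_j$ be the Lagrange coefficients with $q(0)=\sum_j\ell_jq(\tau_j)$ for all polynomials $q$ of degree at most $d$. They satisfy $\sum_j\ell_j=1$ and $\sum_j|\ell_j|=\Lambda$. Set $\psi(x)=\ell_j/(\Lambda\Pr[\tau=\tau_j])$ when $\tau(x)=\tau_j$, and $\psi=0$ elsewhere. Then $\mathbb E|\psi|=1$ and $\mathbb E\psi=1/\Lambda$.

The Fourier coefficients of $\varphi=\psi\tau$ are at most $R$ in absolute value. For $U\subseteq[s]$, the conditional mean of $\prod_{i\in U}x_i$ given $\tau$ is a polynomial in $\tau$ of degree at most $|U|$ (symmetrization [15]). Its product with $\tau$ vanishes at zero, so $\widehat\varphi(U)=0$ when $|U|<d$. As in [18], expand
$$\varphi(x)=\sum_{|U|\ge d}\widehat\varphi(U)\sum_{j'\in[K]^U}\Big(\prod_{i\in U}\omega_{ij'_i}\Big)\Big(\prod_{i\in U}b_i\mathbf 1[j_i=j'_i]\Big).$$
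The functions of $\omega$ here are orthonormal. The functions of $S$ are orthogonal, with norms $K^{-|U|/2}$. So the kernel $\varphi(x(\omega,S))$ has operator norm at most $RK^{-d/2}$ between the two $L^2$ spaces. The kernel $H$ has trace norm at most $2\sqrt{D/K}$. Therefore
$$\max_\omega\delta_\omega\ge\mathbb E[\psi(1-\tau H)]=\frac1\Lambda-\mathbb E[\varphi H]\ge\delta.$$

**Step 2.** Fix $\omega$ with $\delta_\omega\ge\delta$. Write $v=v^\omega$ and $\tau(z)=v^Tz$. By duality for best uniform approximation, there is $\sigma:Z_a\to\mathbb R$ with
$$\sum|\sigma|=1,\qquad\sum\sigma=\delta_\omega,\qquad\sum\sigma\tau g=0\quad\text{for all }g\in V_a.$$
Let $\nu_0=|\sigma|\tau$. If $g\in V_a$ and $\sum\nu_0g=1$, then $\sum|\sigma|\tau g\,(1-\delta\operatorname{sgn}\sigma)=1$. Cauchy–Schwarz gives
$$1\le(1-2\delta\delta_\omega+\delta^2)\sum\nu_0\tau g^2\le(1-\delta^2)\sum\nu_0\tau g^2.\tag{3}$$

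Put $u=e_a-e_0$. Call the points $e_y$ for $y\notin\{0,a\}$, together with $(e_0+e_a)/2$, *anchors*. They form a basis of $u^\perp$. Let $\nu_1$ be uniform on the union of the anchors and $Z\setminus Z_a$. For small $\kappa>0$, draw $z$ from the probability measure
$$\nu=\kappa\nu_0+(1-\kappa')\nu_1,\qquad\kappa'=\kappa\sum\nu_0,$$
and draw $y$ from the distribution $z$. This source is calibrated and identifiable. Take $w=v/\bar v\in\mathcal W_R$, where $\bar v=\pi^Tv\in[1,R]$.

We have $u^Tw=0$. Also $u^Tz=\zeta$ on $Z_a$, and $u^Tz=0$ on the support of $\nu_1$.

**Step 3.** Let $h\in V^k$ be unbiased and put $g=\kappa\zeta\,u^Th/2$. Since $\mathbb E_s[(u^Th)(u^Tz)]=2$, we have $\sum\nu_0g=1$. Since $\mathbb E_{Q_w}[u^Th]=0$,
$$\operatorname{tr}\operatorname{Cov}_{Q_w}(h)\ge\tfrac12\mathbb E_{Q_w}(u^Th)^2=\frac2{\bar v\kappa\zeta^2}\Big[\sum\nu_0\tau g^2+\frac{1-\kappa'}\kappa\sum\nu_1\tau g^2\Big].$$
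Suppose the bracket stays bounded along a sequence $\kappa\to0$. Then $g$ stays bounded on the support of $\nu_0$ and tends to zero on $Z\setminus Z_a$. The restriction of $V$ to the union of these two finite sets is a closed subspace. So a subsequence converges there to an element of $V_a$ with $\sum\nu_0g=1$. By (3),
$$A_V\ge\frac2{\bar v\kappa\zeta^2}\Big(\frac1{1-\delta^2}-o(1)\Big).$$

To bound $A_*$, let $h_0=u\,\mathbf 1_{Z_a}/(\kappa\zeta\tau)$. Then $\mathbb E_s[h_0z^T]=u\mu^T$, where $\mu=\sum|\sigma|z/\zeta$ does not depend on $\kappa$ and $\mu^Tu=1$. The rows of $I-u\mu^T$ therefore lie in $u^\perp$. So there is a function $h_1$, supported on the anchors and bounded as $\kappa\to0$, such that $h_0+h_1$ is unbiased. Its second moment gives
$$A_*\le\frac2{\bar v\kappa\zeta^2}+O(1).$$
Letting $\kappa\to0$ proves the lemma. ∎

**Proof of Theorem 2(b).** The upper bound is (a). For the lower bound, fix $s$, $\zeta$ and the nodes, and take $K=\lfloor(k-1)/(2s+1)\rfloor$. Then $\delta\to1/\Lambda$ as $k\to\infty$.

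Now let $s\to\infty$ and $\zeta\to0$, with the nodes tending to the $d+1$ extremal points on $[1,R]$ of $q(t)=T_d(\frac{R+1-2t}{R-1})$. At those points both the coefficients $\ell_j$ and the values $q(\tau_j)=\pm1$ alternate in sign. Hence $\Lambda\to q(0)=T_d(\frac{R+1}{R-1})$, as required. ∎

**Proof of Theorem 2(c).** Put $r=\log D/\log k\ge1$. For the upper bound use (a) with $d=\lfloor r\rfloor$. The inequalities $\coth^2x\le1+x^{-2}$ and $\log\frac{\sqrt R+1}{\sqrt R-1}\ge2/\sqrt R$ give $L_d(R)\le1+R/(4d^2)$.

For the lower bound let $d=\lceil8r\rceil$. If $R\le100d^2$, the bound $L\ge1$ suffices. Otherwise apply Lemma 1 with
$$s=d^2,\quad K=\lceil\sqrt k\rceil,\quad\zeta=\tfrac12,\quad\tau_j=1+bj^2,\quad b=\frac{R-1}{2d^2}.$$
There are enough classes because $s\le\sqrt k/100$. Also $K^{d+1}\ge D^4\ge Dk^3$, so $2R\sqrt{D/K^{d+1}}\le2/R^2$.

We have $\prod_{i\ge1}(1+1/(bi^2))\le e^{2/b}$ and, for $1\le j\le d$,
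$$\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le2.$$
Hence $\Lambda\le e^{2/b}\big(1+\sum_{j\ge1}2/(bj^2)\big)\le e^{6/b}$. This gives $\delta\ge1-26d^2/R>0$, and so $L\ge R/(52d^2)$. ∎

## C Proofs from Section 5

Throughout, $C$ denotes absolute constants, and $o(1)$ tends to zero as $k\to\infty$, uniformly in the other parameters.

### C.1 The instances

Put $K=k-2$, $\gamma=R^{-1/2}$ and $\varepsilon=m^{-1/4}$. Note that $\varepsilon\le\gamma$ and $\gamma+\varepsilon\le1$. The labels are $[K]\cup\{+,-\}$, uniformly distributed in the source. An input is either a symbol $\star$ or a pair $(S,\xi)$, where $S$ is one of the $N$ subsets of $[K]$ of size $s$ and $\xi\in\{\pm1\}$.

For any function $g$ from these subsets to $[-\varepsilon,\varepsilon]$, define the source $P_g$ by
$$p(S,\xi\mid j)=\frac{K\,\mathbf 1[j\in S]}{2Ns},\qquad p(\star\mid\pm)=\frac12,\qquad p(S,\xi\mid\pm)=\frac{1+\xi(g(S)\pm\gamma)}{4N}.$$
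The posterior at $\star$ is $(e_++e_-)/2$. At $(S,\xi)$ it is
$$\eta_j=\frac{(K/s)\mathbf 1[j\in S]}{K+1+\xi g(S)},\qquad\eta_\pm=\frac{1+\xi(g(S)\pm\gamma)}{2(K+1+\xi g(S))}.$$
Let $f$ be the posterior for $g=0$. It is injective, so we identify $z$ with the input. The formulas give $\|\eta-z\|_\infty\le\varepsilon$.

For any $w\in\mathcal W$, write $w_\Sigma=w_++w_-$ and $w_\Delta=w_+-w_-$. Then
$$Q_w(\star)=\frac{w_\Sigma}{2k},\qquad Q_w(S,\xi)=\frac1{2Nk}\Big[\frac Ks\sum_{j\in S}w_j+\frac{w_\Sigma}2+\xi\,\frac{\gamma w_\Delta+g(S)w_\Sigma}2\Big].\tag{4}$$

The shifts are indexed by $\omega\in\{\pm1\}^K$ and $\theta\in[0,1]$. Let $v_j=1$ if $\omega_j=1$ and $v_j=R$ otherwise. Let $v_\pm=2\pm\theta$, and put $w=v/\bar v$, where $\bar v=\frac1k\sum_yv_y$ does not depend on $\theta$. Then $w\in\mathcal W_R$. With $b(S)=\#\{j\in S:\omega_j=-1\}$, equation (4) becomes
$$Q_w(S,\xi)=\frac1{2N\bar v}\Big[t(S)+\xi\,\frac{\gamma\theta+2g(S)}k\Big],\qquad t(S)=1+\frac Kk(R-1)\frac{b(S)}s.\tag{5}$$

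Call $\omega$ *balanced* if each sign occurs at least $0.45K$ times. In that case $\max(1.8,\,0.4R)\le\bar v\le R$, so $\|w\|_\infty\le2.5$. The family in Theorem 3 consists of all $g$, all $\theta$ and all balanced $\omega$.

### C.2 Proof of Theorem 3(ii) and (iii)

Functions of $(S,\xi)$ are taken to be zero at $\star$. Let $\mathcal D$ be a collection of $\rho N>0$ subsets, and let $\bar g$ be the average of $g$ over $\mathcal D$. With $\beta=(s-1)/(K-1)$, define
$$h_\Sigma=2k\mathbf 1_\star,\qquad h_\Delta=\frac{2k}{\rho\gamma}\,\xi\mathbf 1_{\mathcal D}-\frac{\bar g}\gamma h_\Sigma,\qquad h_j=\frac k{1-\beta}\Big(\mathbf 1[j\in S]-\beta+\big(2\beta-\tfrac sK\big)\mathbf 1_\star\Big).$$
By (4), $h_\Sigma$ and $h_\Delta$ have means $w_\Sigma$ and $w_\Delta$ under every $Q_w$. The function $h_j$ has mean $w_j$ because
$$Q_w(j\in S)=(1-\beta)\frac{w_j}k+\beta\big(1-2Q_w(\star)\big)+\frac sKQ_w(\star).$$
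Setting $h_\pm=(h_\Sigma\pm h_\Delta)/2$ thus gives an unbiased $h$. On our family,
$$\sum_j\mathbb E_{Q_w}h_j^2\le Csk^2,\qquad\mathbb E_{Q_w}h_\Sigma^2\le10k,\qquad\mathbb E_{Q_w}h_\Delta^2\le\frac{4k^2R}{\rho^2}Q_w(\mathcal D)+10k.\tag{6}$$

For (ii), let $\mathcal D$ contain all subsets. The functions $1$, $\mathbf 1[j\in S]$, $\xi$ and $\mathbf 1_\star=1-\frac1s\sum_j\mathbf 1[j\in S]$ are linear in $z$. So $h$ is linear in $z$ and unbiased, which forces $h=\mathbb E_s[z\eta^T]^{-1}z$. Its average is soft BBSE, and (6) gives the bound.

For (iii), let $\mathcal D=\{S:b(S)=0\}$. Then $\rho\ge((0.45K-s)/K)^s\ge3^{-s}$, and $Q_w(\mathcal D)=\rho/\bar v$ by (5). Now (6) gives $A_*\le C3^sk^2$.

It remains to learn $\mathcal D$ and $\bar g$. On the first half of the target sample, estimate each $w_j$ by the average of $h_j$, and declare $\omega_j=1$ if the estimate is below $0.8$. Every true $w_j$ is below $0.6$ or at least $1$. By (6) and Markov's inequality, $\omega$ is recovered except with probability $Csk^2/m$. Clip the final estimates of $w_\pm$ to $[0,2.5]$, so that failure adds at most $Csk^2/m$ to the MSE.

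Given the correct $\mathcal D$, the statistic $(k/\rho)\,\xi\mathbf 1_{\mathcal D}\mathbf 1[y\in\{+,-\}]$ has source mean $\bar g$ and second moment $k/\rho$. Let $\widehat g$ be its average over the labeled sample, clipped to $[-\gamma,\gamma]$. On the second half of the target sample, average $h_\Sigma$ and $h_\Delta$ with $\widehat g$ in place of $\bar g$. We have
$$\frac{|\widehat g\,\widehat w_\Sigma-\bar gw_\Sigma|}\gamma\le|\widehat w_\Sigma-w_\Sigma|+\frac{w_\Sigma}\gamma|\widehat g-\bar g|,\qquad\frac{w_\Sigma}\gamma=\frac{4\sqrt R}{\bar v}\le10.$$
The substitution therefore costs at most $C3^sk/m$, up to a constant factor in the other terms. The total MSE is at most $C3^sk^2/m$. ∎

### C.3 Proof of Theorem 3(i)

We first bound the error of a Gaussian test, and then show that an accurate scheme would beat the bound.

**Lemma 2.** *Let $\omega$ be uniform on $\{\pm1\}^K$, let $G\sim\mathcal N(0,RI_N)$ and $Z\sim\mathcal N(0,I_N)$, and let $\vartheta$ be uniform on $\{0,\vartheta_1\}$ with $\vartheta_1^2=R/(120N)$, all independent. Let $M=M(G)\in\{0,1\}^B$ with $B\le N/R$, and put*
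$$Y_S=\vartheta+G_S+\sqrt{t(S)}\,Z_S.$$
*Every test for $\vartheta$ based on $(\omega,M,Y)$ errs with probability at least $3/8$.*

*Proof.* Let $\chi_S=\prod_{j\in S}\omega_j$, so that $\mathbb E_\omega[\chi\chi^T]=I_N$. With independent standard Gaussian vectors $Z'$ and $Z''$, put
$$Y'=G+\vartheta\chi+Z',\qquad Y''_S=\vartheta(1-\chi_S)+\sqrt{t(S)-1}\,Z''_S.$$
We may realize $Y$ as $Y'+Y''$, so it suffices to consider tests that see $(\omega,M,Y',Y'')$. When $b(S)=0$ we have $\chi_S=t(S)=1$, and $Y''_S$ is identically zero.

Fix $\omega$. The pair $(M,Y')$ is a smooth location family in $Y'$. Its score at $\vartheta=0$ is $\chi^TU$, where $U=\mathbb E[Z'\mid M,G+Z']$. It is independent of $Y''$ given $\vartheta$. So the Fisher information for $\vartheta$ does not depend on $\vartheta$, and equals
$$J_\omega=\chi^T\mathbb E[UU^T]\chi+\sum_{S:\,b(S)\ge1}\frac{(1-\chi_S)^2}{t(S)-1}.$$

The law of $U$ does not involve $\omega$, so the first term averages to $\mathbb E\|U\|^2$. Put $X=G+Z'$ and write $Z'=X/(1+R)+Z^\circ$, where $Z^\circ\sim\mathcal N(0,\frac R{1+R}I_N)$ is independent of $X$. Then
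$$\mathbb E\|U\|^2=\frac N{1+R}+\mathbb E\big\|\mathbb E[Z^\circ\mid M,X]\big\|^2.$$
A law with mean $\mu$ has Kullback–Leibler divergence at least $\|\mu\|^2/2$ from the law of $Z^\circ$. The last term is therefore at most
$$2I(Z^\circ;M,X)=2I(Z^\circ;M\mid X)\le2B\log2,$$
where $I(\cdot\,;\cdot)$ denotes mutual information. Hence $\mathbb E\|U\|^2\le3N/R$.

For the second term, $b=b(S)$ is $\mathrm{Binomial}(s,\frac12)$, so $\mathbb E[\mathbf 1[b\ge1]/b]\le2\,\mathbb E[1/(b+1)]\le4/s$. The term averages to at most
$$\frac{16kN}{K(R-1)}\le\frac{27N}R.$$

Thus $\mathbb E_\omega J_\omega\le30N/R$. Integrating the score over $[0,\vartheta_1]$ bounds the total variation distance between the two hypotheses by $\frac12\vartheta_1\sqrt{J_\omega}$. Its average is at most $1/4$, so every test errs with probability at least $3/8$. ∎

Now fix a scheme with $B\le N/R$. We bound its risk from below under a prior, so we may condition on its shared randomness.

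**Step 1: the prior.** Draw $(\omega,G,\vartheta)$ as in Lemma 2, and set
$$\alpha^2=\frac{k^2NR}{15m},\qquad g=\frac{\alpha G}2,\qquad\theta=\frac{\alpha\vartheta}\gamma.$$
The nonzero value $\theta_1$ of $\theta$ satisfies $\theta_1^2=k^2R^3/(1800m)\le\varepsilon^2$.

Let $\mathcal E$ be the event that $\omega$ is balanced and $\|G\|^2\le k^2NR$. It has probability $1-o(1)$. The norm condition gives $\|g\|_\infty\le k^2NR/\sqrt m\le\varepsilon$, so on $\mathcal E$ the instance belongs to our family. Let $M(G)$ be the encoder's output on $P_g$ when the norm condition holds, and a fixed string otherwise.

**Step 2: simulating the target sample.** We show that on $\mathcal E$ the target sample can be generated from $(\omega,Y)$, up to $o(1)$ in total variation.

By (5), the probabilities of $\star$ and of each set $S$ depend only on $\omega$. So this part of all $m$ observations can be drawn exactly. The count of $S$ is binomial with mean $\mu_S=mt(S)/(N\bar v)\ge m/(NR)\ge1$. Put $n_S=\lceil2\mu_S\rceil\le3\mu_S$. By Chebyshev's inequality, some count exceeds its $n_S$ with probability at most $N^2R/m=o(1)$.

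Given the sets, the signs $\xi$ are independent with means
$$a_S=\frac{\gamma\theta+2g(S)}{k\,t(S)}=\frac{\alpha(\vartheta+G_S)}{k\,t(S)},\qquad|a_S|\le\varepsilon.$$
Let $c_0=1/(2\phi(0))$, where $\phi$ is the standard normal density, so that $c_0^2<2$. The sign of a $\mathcal N(c_0a_S,1)$ variable has mean $a_S+O(\varepsilon^3)$. Replacing every $\xi$ by such a sign costs $O(m\varepsilon^6)=o(1)$ in Kullback–Leibler divergence, and hence $o(1)$ in total variation.

It therefore suffices to generate $n_S$ independent $\mathcal N(c_0a_S,1)$ variables for each $S$. By sufficiency, it is enough to generate their average. Multiplied by $kt(S)/(c_0\alpha)$, that average is Gaussian with mean $\vartheta+G_S$ and variance
$$\frac{k^2t(S)^2}{c_0^2\alpha^2n_S}\ge\frac{k^2t(S)N\bar v}{6m\alpha^2}\ge t(S),$$
where we used $\bar v\ge0.4R$. We obtain it by adding independent Gaussian noise of known variance to $Y_S$.

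**Step 3: the test.** Run the decoder on $M$ and the simulated sample. Decide $\vartheta=0$ or $\vartheta=\vartheta_1$ according to whether $\widehat w_+$ is closer to $2/\bar v$ or to $(2+\theta_1)/\bar v$. Decide arbitrarily if $\omega$ is unbalanced or a count exceeds its $n_S$.

By Lemma 2 this test errs with probability at least $3/8$. By Steps 1 and 2, when the decoder is run on the true sample,
$$\Pr\Big[\mathcal E\text{ holds and }|\widehat w_+-w_+|\ge\frac{\theta_1}{2\bar v}\Big]\ge\frac38-o(1)\ge\frac13$$
for $k\ge k_0$. Since $\bar v\le R$, some instance in the family has
$$\mathbb E\|\widehat w-w\|^2\ge\frac13\cdot\frac{\theta_1^2}{4R^2}=\frac{Rk^2}{21600\,m}.\qquad∎$$
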